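# Uniform Approximation of Sets of Desirable Gambles by Finite Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Couso and Moral proposed representing a set of desirable gambles on a finite space by finitely many basic sets of gambles. They asked whether this excludes important models, and which axioms make it sufficient. We answer both questions when an arbitrarily small error is allowed, provided that one error bound holds for the posterior lower previsions after every possible observation. Basic sets suffice exactly when a continuity axiom holds, and this axiom fails for two tosses of a coin with unknown bias. Our main result is that every semialgebraic coherent set can be approximated in this sense if basic sets are replaced by sets given by linear matrix inequalities. A weaker continuity axiom characterizes all the sets with this property. It follows that the Helton–Nie conjecture, which is false in its exact form, holds for convex cones in the positive orthant up to an arbitrarily small relative error in each coordinate. The proofs give no upper bound on the size of the representations.

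**Keywords.** Desirable gambles, finite representation, zero probabilities, semidefinite programming, credal sets.

## 1 Introduction

A coherent set of desirable gambles determines conditional beliefs for every observation, including observations of probability zero [18, 19]. But it is an infinite set, and a computer can use it only through a finite description.

Couso and Moral [6] proposed such a description for finite spaces: a finite family of *basic sets of gambles*, for which inference reduces to linear programming. They also suggested the more general *open sets of gambles*, for which Quaeghebeur [14] later gave an algorithm. Their conclusions raise two questions. Does the restriction to basic sets exclude important situations? Which additional axioms make this representation sufficient?

If exact representation is required, every curved credal set is excluded. This says little, because polytopes approximate any credal set; see Škulj [17] for error bounds on unconditional previsions. However, a model is stored before the data arrive, and with zero lower probabilities a small prior error can become a large posterior error. We therefore ask for one finite description whose posterior lower previsions are within $\epsilon$ of the true ones *after every observation*. For single probabilities, this kind of closeness is familiar from density ratio neighbourhoods [20].

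A natural extension of linear programming is semidefinite programming. Helton and Nie [11] conjectured that every convex semialgebraic set is a *spectrahedral shadow*, that is, a linear image of the solution set of a linear matrix inequality. Scheiderer [15] disproved this, so some error must be allowed here too. The closest positive result we know is due to Allamigeon, Gaubert and Skomra [1]. They showed that, over Puiseux series, the two classes of sets have the same images under the valuation. This is agreement in orders of magnitude. Accurate posteriors require agreement within a factor arbitrarily close to one.

In this paper, the space of outcomes is finite. After recalling the basic concepts (Section 2), we introduce two continuity axioms for conditioning and prove that every semialgebraic coherent set satisfies the weaker one (Section 3). Section 4 shows that the stronger axiom characterizes uniform approximation by basic sets. Section 5 proves an inequality for exponential sums, which is our main tool. Section 6 uses it to show that the weaker axiom characterizes uniform approximation by semidefinite representations. There we also derive the approximate Helton–Nie theorem for cones in the positive orthant, and show that no fixed size of matrix blocks suffices for approximation from inside on all finite spaces.

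## 2 Sets of Desirable Gambles

Let $\Omega$ be a finite set. A *gamble* is a function $X:\Omega\to\mathbb R$, and its *support* is the set where it is not zero. Products, absolute values and signs are taken pointwise. Events are identified with their indicators. We write $X>0$ when $X\ge0$ and $X\ne0$. A set $\mathcal D$ of gambles is *coherent* when:

D1. $0\notin\mathcal D$,

D2. $X>0$ implies $X\in\mathcal D$,

D3. $\mathcal D$ is closed under multiplication by positive numbers,

D4. $\mathcal D$ is closed under addition.

The set *generated* by a family of gambles is its smallest superset satisfying D2–D4.

For a nonempty event $B$, let $\mathcal P_B$ be the set of probabilities $P$ on $B$ such that $P(X)\ge0$ for all $X\in\mathcal D$ vanishing outside $B$. It is nonempty, compact and convex. By the usual separation argument [18], for $X$ vanishing outside $B$,

$$X\in\mathcal D\ \Rightarrow\ P(X)\ge0\ \ \forall P\in\mathcal P_B\ \Rightarrow\ X+\tau B\in\mathcal D\ \ \forall\tau>0.\tag{1}$$

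**Definition 1** ([6]) *The* basic set $(X,B)$ *is $\{X+\tau B:\tau>0\}$. An* open set of gambles *is a set $\{\sum_{i=1}^k\tau_iX_i:\tau_1,\dots,\tau_k>0\}$.*

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities with real coefficients. By the Tarski–Seidenberg theorem [3], quantifiers over real variables may also be used.

Most finitely specified models are of this kind. Let a nonempty set of probabilities be given by polynomial constraints, such as stochastic independences or shared parameters in a Bayesian network. Then its strictly desirable gambles form a semialgebraic set. So does the larger set that corresponds to regular extension in [6].

**Example 1** *A coin with unknown chance $\theta\in(0,1)$ is tossed $n$ times, and $\Omega=\{0,\dots,n\}$ counts the heads. Let $\mathcal D_n$ consist of the gambles with positive expectation for every $\theta$. Putting $t=\theta/(1-\theta)$, we have $X\in\mathcal D_n$ if and only if*

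$$\sum_{j=0}^n\binom nj X(j)\,t^j>0\quad\text{for all }t>0.$$

*This set is coherent and semialgebraic.*

## 3 Conditioning

An observation is described by its *likelihood*, a gamble $L>0$. Indicators of nonempty events are particular cases. If $L$ has support $B$, the posterior lower prevision is

$$\underline P_{\mathcal D}(X|L)=\sup\{\alpha:L(X-\alpha)\in\mathcal D\}=\min_{P\in\mathcal P_B}\frac{P(LX)}{P(L)},\tag{2}$$

where the second equality follows from (1). Upper previsions are defined by conjugacy.

Suppose that $L'$ also has support $B$ and $e^{-\delta}\le L'/L\le e^{\delta}$ on $B$. Replacing $L$ by $L'$ multiplies each posterior mass by a factor in $[e^{-2\delta},e^{2\delta}]$. So, for $|X|\le1$,

$$|\underline P_{\mathcal D}(X|L)-\underline P_{\mathcal D}(X|L')|\le e^{2\delta}-1.\tag{3}$$

**Definition 2** *The* posterior distance *between two coherent sets is*

$$d(\mathcal D,\mathcal E)=\sup_{L>0}\ \sup_{|X|\le1}\,|\underline P_{\mathcal D}(X|L)-\underline P_{\mathcal E}(X|L)|.$$

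This is a pseudometric: it vanishes when the two sets have the same conditional lower previsions. The next lemma shows that it measures relative errors in the rewards.

**Lemma 1** *Let $\mathcal D,\mathcal E$ be coherent and $\epsilon>0$.*

1. *If $\mathcal E\subseteq\mathcal D$ and $Y+\epsilon|Y|\in\mathcal E$ for all $Y\in\mathcal D$, then $d(\mathcal D,\mathcal E)\le2\epsilon$.*
2. *If $d(\mathcal D,\mathcal E)<\epsilon$ and $Y+\tau|Y|\in\mathcal D$ for all $\tau>0$, then $Y+\epsilon|Y|\in\mathcal E$.*

**Proof:** In the first case, for $|X|\le1$ we have $-1\le\underline P_{\mathcal E}(X|L)\le\underline P_{\mathcal D}(X|L)\le1$. If $-1\le\alpha<\underline P_{\mathcal D}(X|L)$, then $Y=L(X-\alpha)\in\mathcal D$ and $|Y|\le2L$. Hence $L(X-\alpha+2\epsilon)\in\mathcal E$.

In the second case, take $L=|Y|$ and $X=\operatorname{sgn}Y$. Then $\underline P_{\mathcal D}(X|L)\ge0$, so $\underline P_{\mathcal E}(X|L)>-\epsilon$ and $L(X+\epsilon)\in\mathcal E$. $\square$

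For $u\in\mathbb R^B$, write $L^u=\prod_{\omega\in B}L(\omega)^{u(\omega)}$. The following axioms refer to all gambles $X$, all nonempty events $B$, and all sequences $(L_m)$ of likelihoods with support $B$. Their numbering continues that of [6].

D6. If $L_m(\omega)/L_m(\omega')$ converges in $[0,\infty]$ for all $\omega,\omega'\in B$, then $\underline P_{\mathcal D}(X|L_m)$ converges.

D7. If $L_m^u$ converges in $[0,\infty]$ for all $u\in\mathbb Z^B$ with $\sum_\omega u(\omega)=0$, then $\underline P_{\mathcal D}(X|L_m)$ converges.

The limits in D6 divide $B$ into ordered layers and give a probability on each layer. This is the structure of zero layers considered in [5, 6], and D6 says that it determines the limiting posterior. Axiom D7 is weaker, since it also lets the limit depend on products of likelihood ratios.

Axiom D6 holds if every outcome has positive lower probability. Indeed, $L_m/\sum_\omega L_m(\omega)$ converges, and after this normalization the denominators in (2) stay away from zero.

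Both axioms pass to limits for $d$. If $\mathcal E$ satisfies one of them and $|X|\le1$, then the upper and lower limits of $\underline P_{\mathcal D}(X|L_m)$ differ by at most $2d(\mathcal D,\mathcal E)$.

**Lemma 2** *Let $(x_m)$ be a sequence in $\mathbb R^k$ such that $\langle u,x_m\rangle$ converges in $[-\infty,\infty]$ for every $u\in\mathbb Q^k$. Then $x_m=w_m+h_m$, where $(w_m)$ converges and, for each $u\in\mathbb Q^k$, the sequence $\langle u,h_m\rangle$ is identically zero or tends to $+\infty$ or to $-\infty$.*

**Proof:** Let $W$ be the real span of the rational vectors for which the limit is finite. The orthogonal projection $w_m$ of $x_m$ on $W$ converges. If a rational $u$ has a finite limit, then $u\in W$ and $\langle u,h_m\rangle=0$. Otherwise $\langle u,h_m\rangle$ has the same infinite limit as $\langle u,x_m\rangle$. $\square$

**Theorem 3** *Every semialgebraic coherent set satisfies D7.*

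**Proof:** Let $(L_m)$ be as in D7, and rescale so that $L_m(\omega_0)=1$ for a fixed $\omega_0\in B$. Lemma 2 then applies to $x_m=\log L_m$. Let $w=\lim w_m$. By (3), it is enough to prove convergence along $L'_m=\exp(w+h_m)$.

A polynomial evaluated at $L'_m$ is a linear combination, with constant coefficients, of sequences $e^{\langle u,h_m\rangle}$ with integer $u$. Any two of these sequences are identical or have a ratio tending to $0$ or $\infty$. After collecting identical sequences, either all coefficients vanish or one term dominates the others. So the sign of the polynomial is eventually constant.

For every $\alpha$, the set of likelihoods $L$ with support $B$ and $\underline P_{\mathcal D}(X|L)>\alpha$ is semialgebraic. Therefore $L'_m$ is eventually inside it or eventually outside it. It follows that the bounded sequence $\underline P_{\mathcal D}(X|L'_m)$ converges. $\square$

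Some restriction on the models is unavoidable, whatever countable language is used to describe them.

**Example 2** *For $a\in(0,1)$, let $\mathcal G_a$ consist of the gambles on $\{0,1,2\}$ with $X(0)+X(1)t^a+X(2)t>0$ for all $t>0$. If $L$ has full support, the upper posterior odds of outcome $1$ are*

$$\sup_{t>0}\frac{L(1)t^a}{L(0)+L(2)t}=a^a(1-a)^{1-a}\frac{L(1)}{L(0)^{1-a}L(2)^a}.$$

*For $a<c<b$, the likelihoods $(1,m^c,m)$ show that $d(\mathcal G_a,\mathcal G_b)=2$. So no countable family approximates all these sets. For irrational $a$, Axiom D7 fails along $(1,c_mm^a,m)$, where $c_m$ alternates between $1$ and $2$.*

We will use the axioms through a covering lemma. Let $e_\omega$ be the unit vectors of $\mathbb R^B$. When working with D6, let $U_B$ be the set of differences $e_\omega-e_{\omega'}$. When working with D7, let it be the set of all integer vectors with sum zero. A *region* is a set

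$$\Pi=\{L\in(0,\infty)^B:L^{u_j}\le\gamma_j,\ j=1,\dots,s\},$$

with $s\ge0$, $u_j\in U_B$ and positive rational numbers $\gamma_j$. Let $\Pi^\kappa$ be the set obtained by replacing each $\gamma_j$ by $\kappa\gamma_j$. Functions on $B$ are extended by zero to $\Omega$.

**Lemma 4** *Let $\mathcal D$ be coherent and satisfy D6 or D7, with $U_B$ chosen accordingly. Given a nonempty $B$, a function $\sigma:B\to\{-1,1\}$ and $\delta>0$, there are $\kappa>1$ and a finite family of nonempty regions such that:*

1. *every $L\in(0,\infty)^B$ with $\sigma L\in\mathcal D$ belongs to one of the regions,*
2. *for each region $\Pi$ of the family, $P((\sigma+\delta)L)\ge0$ for all $L\in\Pi^\kappa$ and $P\in\mathcal P_B$.*

**Proof:** Let $\rho(t)=t/(1+t)$. We claim that there are a finite $V\subseteq U_B$ and an integer $q\ge2$ such that

$$|\rho(L^u)-\rho(L'^u)|\le2/q\ \ \forall u\in V\quad\Rightarrow\quad|\underline P_{\mathcal D}(\sigma|L)-\underline P_{\mathcal D}(\sigma|L')|\le\delta.$$

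Otherwise, take finite sets $V_q$ increasing to $U_B$ and counterexamples $L_q,L'_q$. By a diagonal argument, all the $L_q^u$ converge in $[0,\infty]$ along a subsequence. The $(L'_q)^u$ have the same limits. Alternating the two subsequences contradicts the axiom.

Now prescribe, for each $u\in V$, an interval $[i/q,(i+1)/q]\subseteq[0,1]$ containing $\rho(L^u)$. Each prescription defines a region, and these regions cover $(0,\infty)^B$. Keep those containing some $L_0$ with $\sigma L_0\in\mathcal D$. This gives the first property.

If $\kappa$ is close enough to $1$ and $L\in\Pi^\kappa$, each $\rho(L^u)$ is within $1/q$ of its prescribed interval. Hence $\underline P_{\mathcal D}(\sigma|L)\ge\underline P_{\mathcal D}(\sigma|L_0)-\delta\ge-\delta$. The second property follows from (2). $\square$

## 4 Representation by Basic Sets

**Theorem 5** *For a coherent set $\mathcal D$ on a finite space, the following are equivalent:*

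1. *$\mathcal D$ satisfies D6.*
2. *For every $\epsilon>0$, finitely many basic sets generate a set $\mathcal E\subseteq\mathcal D$ with $d(\mathcal D,\mathcal E)\le\epsilon$.*
3. *For every $\epsilon>0$, finitely many basic or open sets generate a coherent set $\mathcal E$ with $d(\mathcal D,\mathcal E)\le\epsilon$.*

**Proof:** Assume D6, and apply Lemma 4 to every pair $(B,\sigma)$ with $\delta=\epsilon/4$. The inequalities of a region $\Pi$ have the linear form $L(\omega)\le\gamma L(\omega')$. So its closure is a cone spanned by finitely many vectors $L_i$. By continuity, $P((\sigma+\delta)L_i)\ge0$ for all $P\in\mathcal P_B$. By (1), the basic sets $((\sigma+\delta)L_i,B)$ are contained in $\mathcal D$. Let $\mathcal E\subseteq\mathcal D$ be generated by all these sets.

Any $Y\in\mathcal D$ can be written as $\sigma L$, where $L=|Y|$ belongs to one of the regions. Write $L=\sum\lambda_iL_i$ with $\lambda_i\ge0$. As $L$ is positive on $B$, for small $\tau>0$,

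$$Y+2\delta|Y|\ \ge\ \sum_i\lambda_i\big((\sigma+\delta)L_i+\tau B\big)\in\mathcal E.$$

Lemma 1 gives the second statement, which clearly implies the third.

For the remaining implication, it suffices to prove D6 for a set $\mathcal E$ as in the third statement. By Fourier–Motzkin elimination, $\mathcal E$ is a finite union of sets defined by finitely many homogeneous linear inequalities, strict or not. The same is true of its members vanishing outside $B$. The closure of each nonempty piece is a finitely generated cone, so the credal set $\mathcal P_B$ of $\mathcal E$ is a polytope. The minimum in (2) is therefore over finitely many fixed probabilities $P$.

Let $(L_m)$ be as in D6. For each such $P$, choose $\omega_0$ in its support so that $L_m(\omega)/L_m(\omega_0)$ has a finite limit for every $\omega$ in that support. Dividing by $L_m(\omega_0)$ shows that $P(L_mX)/P(L_m)$ converges. Hence the minimum converges too. $\square$

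**Example 3** *In the model $\mathcal D_2$ of Example 1, for $L$ with full support, the upper posterior probability of exactly one head is*

$$\frac{L(1)}{L(1)+\sqrt{L(0)L(2)}}.$$

*Consider $m$ independent repetitions of a signal whose likelihood is proportional to $(1,2,8)$, and of another with $(1,4,8)$. They give $L_m=(1,2^m,8^m)$ and $L'_m=(1,4^m,8^m)$. All likelihood ratios have the same limits along both sequences. But the upper probability tends to $0$ along the first and to $1$ along the second, so D6 fails.*

*A coherent set generated by finitely many basic or open sets has a common limit along the two sequences. Its worst-case error in this upper probability is therefore at least $1/2$. If it is contained in $\mathcal D_2$, its answer along $(L_m)$ tends to $1$, while the correct answer tends to $0$.*

So basic sets fail for a very simple statistical model, however many of them are used.

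## 5 An Inequality for Exponential Sums

Under D7, the regions of Lemma 4 need not be convex. We will replace them by convex sets described by moment matrices, as in Lasserre [12]. We use fractional exponents, which also appear in the study of exact semidefinite representations by Bodirsky, Kummer and Thom [4]. The difficulty is to obtain a relative error bound that is uniform over coefficients of arbitrarily different magnitudes.

A symmetric kernel is *positive semidefinite* if all its finite principal submatrices are. We need the multivariate form of a theorem of Widder.

**Theorem 6** (see [7, 16]) *Let $O\subseteq\mathbb R^k$ be convex and open in its affine hull. Let $z:O\to\mathbb R$ be continuous, with $z((b+b')/2)$ a positive semidefinite kernel on $O$. Then there is a positive measure $\mu$ on $\mathbb R^k$ such that $z(b)=\int e^{\langle b,x\rangle}d\mu(x)$ for all $b\in O$.*

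A *complex* will be a finite family $\Sigma$ of nonempty polytopes with rational vertices, called *cells*. It must contain the nonempty faces of its cells, and two cells that meet must meet in a common face. For a function $z$ on the rational points of the cells, define

$$K_z(b,b')=\begin{cases}z((b+b')/2)&\text{if }b,b'\text{ lie in a common cell},\\0&\text{otherwise.}\end{cases}$$

**Lemma 7** *If $K_z$ is positive semidefinite, there are positive measures $\mu_F$, $F\in\Sigma$, such that for every $b$ in the domain of $z$,*

$$z(b)=\sum_{F\in\Sigma:\ b\in F}\int e^{\langle b,x\rangle}d\mu_F(x).$$

**Proof:** We use induction on the number of cells, the empty complex being trivial. Points denoted by $b$ are rational. Choose vectors $v_b$ in a Hilbert space with $\langle v_b,v_{b'}\rangle=K_z(b,b')$. Let $F$ be a maximal cell and $F^\circ$ its relative interior. No other cell meets $F^\circ$.

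The minors of orders one and two show that $z$ is nonnegative and midpoint convex on the rational points of $F$. So it satisfies Jensen's inequality with rational weights, and it is bounded by its largest value at a vertex. The usual argument for bounded convex functions makes it locally Lipschitz on the rational points of $F^\circ$. It therefore extends continuously to $F^\circ$, with a positive semidefinite kernel. Let $\mu_F$ be the measure given by Theorem 6.

Put $\phi_b(x)=e^{\langle b,x\rangle/2}$, and let $H$ be the closed span of the $v_b$ with $b\in F^\circ$. The assignment $v_b\mapsto\phi_b$ identifies $H$ isometrically with a closed subspace of $L^2(\mu_F)$. We compute the orthogonal projection $\pi$ on $H$ of the other vectors $v_b$.

- If $b\notin F$, then $b$ shares no cell with a point of $F^\circ$. So $\pi v_b=0$.
- If $b\in F$, fix $b_1\in F^\circ$ and put $b_t=(1-t)b+tb_1$ for rational $t\downarrow0$. Since $z(b_t)$ is bounded, Fatou's lemma gives $\phi_b\in L^2(\mu_F)$. Since $\phi_{b_t}\le\phi_b+\phi_{b_1}$, we have $\phi_{b_t}\to\phi_b$ in $L^2(\mu_F)$, so $\phi_b\in H$. For $b'\in F^\circ$, the midpoint of $b,b'$ lies in $F^\circ$, and hence $\langle v_b,v_{b'}\rangle=\langle\phi_b,\phi_{b'}\rangle$. Thus $\pi v_b=\phi_b$.

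Define $z_F(b)=\int e^{\langle b,x\rangle}d\mu_F(x)$ for $b\in F$, and $z_F(b)=0$ elsewhere. The Gram kernel of the vectors $v_b-\pi v_b$ is

$$R(b,b')=K_z(b,b')-\mathbf 1_F(b)\mathbf 1_F(b')\,z_F((b+b')/2).$$

We claim that, on the complex $\Sigma'=\Sigma\setminus\{F\}$, this is the kernel associated with $z-z_F$.

Suppose first that $b,b'$ lie in a cell $G\in\Sigma'$. Since $F\cap G$ is empty or a face of $G$, their midpoint is in $F$ exactly when both points are. So $R(b,b')=(z-z_F)((b+b')/2)$.

Suppose next that they share no cell of $\Sigma'$. If both are in $F$, their midpoint is in $F^\circ$, where $z=z_F$. Otherwise both terms of $R$ vanish. In either case $R(b,b')=0$.

The induction hypothesis now applies to $z-z_F$ on $\Sigma'$. As $z-z_F$ vanishes on $F^\circ$, the result follows. $\square$

For a finite $\Gamma\subseteq\mathbb Q^k$ and a real function $y$ on $(\Gamma+\Gamma)/2$, let $M_\Gamma(y)$ be the matrix with entries $y((b+b')/2)$, for $b,b'\in\Gamma$. We write $M\succeq0$ when $M$ is positive semidefinite.

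**Theorem 8** *For every finite $A\subseteq\mathbb Z^k$ and $\delta>0$, there is a finite set $\Gamma$, with $A\subseteq\Gamma\subseteq\mathbb Q^k$, having the following property. If $c\in\mathbb R^A$ satisfies $\sum_ac_ae^{\langle a,x\rangle}\ge0$ for all $x\in\mathbb R^k$, and $M_\Gamma(y)\succeq0$, then*

$$\sum_{a\in A}c_a\,y(a)\ \ge\ -\delta\sum_{a\in A}|c_a|\,y(a).\tag{4}$$

**Proof:** Let $\Gamma_m=\operatorname{conv}(A)\cap\frac1{m!}\mathbb Z^k$. Suppose that every $\Gamma_m$ has a counterexample $(c^m,y_m)$. Adding a small positive constant to $y_m$ preserves the matrix condition and the failure of (4). So we may assume that $y_m$ is positive on $\Gamma_m$. After rescaling $y_m$,

$$\sum_a|c^m_a|\,y_m(a)=1,\qquad\sum_ac^m_a\,y_m(a)<-\delta.\tag{5}$$

Pass to a subsequence on which the signs $s_a$ of the $c_a^m$ are constant, and delete from $A$ the points with $s_a=0$. A diagonal argument and Lemma 2 give a further subsequence with

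$$c^m_a=s_ae^{w_m(a)+h_m(a)},$$

where $w_m\to w$ and each rational linear form in $h_m$ is identically zero or has an infinite limit. Put $c_a=s_ae^{w(a)}$.

*Step 1: a fixed subdivision.* We use the degeneration familiar from Viro's patchworking (see [9]). Let $\hat h_m$ be the least concave function on $\operatorname{conv}(A)$ that dominates $h_m$ on $A$. Consider the nonempty sets $A'\subseteq A$ for which there are an affine function $\ell$ and a number $r>0$ with

$$\ell=h_m\text{ on }A',\qquad\ell\ge h_m+r\text{ on }A\setminus A'.\tag{6}$$

Their convex hulls are the projections of the upper faces of $\operatorname{conv}\{(a,h_m(a)):a\in A\}$. They form a complex covering $\operatorname{conv}(A)$.

Eliminating the coefficients of $\ell$ turns (6) into finitely many inequalities $\langle u_i,h_m\rangle\ge\beta_ir$, with $u_i$ rational and $\beta_i\ge0$. Suppose they can be solved with $r>0$ for infinitely many $m$. Then all the left sides are eventually nonnegative, and those with $\beta_i>0$ tend to $+\infty$. So they can be solved for all large $m$, with $r\to\infty$.

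Consequently, for large $m$ the complex $\Sigma$ is fixed. Each cell $F$ is the convex hull of a fixed set $A_F$. It has affine functions $\ell_{F,m}\ge\hat h_m$ that equal $\hat h_m$ on $F$, equal $h_m$ on $A_F$, and satisfy $\ell_{F,m}(a)-h_m(a)\to\infty$ for $a\in A\setminus A_F$.

Let $A^*=\bigcup_FA_F$. Then $h_m=\hat h_m$ on $A^*$ and $A_F=A^*\cap F$, while $h_m-\hat h_m\to-\infty$ on $A\setminus A^*$. Moreover,

$$\ell_{F,m}(b)-\hat h_m(b)\to\infty\quad\text{for }b\in\operatorname{conv}(A)\setminus F.\tag{7}$$

To see this, take a cell $G$ containing $b$ and write $b=\sum\lambda_aa$ as a convex combination of $A_G$. Then $\hat h_m(b)=\sum\lambda_ah_m(a)$, and some point with $\lambda_a>0$ is outside $A_F$.

Translating $x$ and multiplying by a positive constant, the hypothesis on $c^m$ gives $\sum_ac^m_ae^{-\ell_{F,m}(a)}e^{\langle a,x\rangle}\ge0$. In the limit,

$$\sum_{a\in A_F}c_ae^{\langle a,x\rangle}\ge0\quad\text{for all }x\in\mathbb R^k,\ F\in\Sigma.\tag{8}$$

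*Step 2: a limit of the moment matrices.* Every rational $b\in\operatorname{conv}(A)$ belongs to $\Gamma_m$ for large $m$. Put $z_m(b)=y_m(b)e^{\hat h_m(b)}$, and write $b=\sum\lambda_aa$ as above, with rational weights.

The minors of order two give midpoint convexity of $\log y_m$. Jensen's inequality for these fixed weights uses only finitely many midpoint inequalities at rational points. So, for large $m$, using (5),

$$z_m(b)\le\prod_a\big(y_m(a)e^{h_m(a)}\big)^{\lambda_a}\le\max_ae^{-w_m(a)}.$$

Along a further subsequence, $z_m$ therefore converges at every rational point to a function $z$.

On any fixed finite set of rational points, the kernel

$$y_m\Big(\frac{b+b'}2\Big)e^{(\hat h_m(b)+\hat h_m(b'))/2}=z_m\Big(\frac{b+b'}2\Big)\exp\Big(\frac{\hat h_m(b)+\hat h_m(b')}2-\hat h_m\Big(\frac{b+b'}2\Big)\Big)$$

is positive semidefinite for large $m$. If $b,b'$ share a cell, the last factor is $1$. Otherwise it tends to $0$, by (7) applied to a cell containing the midpoint. Thus the limit is $K_z$, which is positive semidefinite.

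*Step 3: the contradiction.* Taking limits in (5) gives $\sum_{a\in A^*}c_az(a)\le-\delta$. But Lemma 7 and (8) give

$$\sum_{a\in A^*}c_az(a)=\sum_{F\in\Sigma}\int\sum_{a\in A_F}c_ae^{\langle a,x\rangle}\,d\mu_F(x)\ge0.\qquad\square$$

## 6 Representation by Semidefinite Sets

**Definition 3** *Let $T$ and $M$ be linear maps from a finite-dimensional space to the gambles and to the symmetric matrices of some order, respectively. Put $\mathcal C=\{Ty:M(y)\succeq0\}$. For a nonempty event $B$, the* semidefinite set of gambles $(\mathcal C,B)$ *is*

$$\{X+\tau B:X\in\mathcal C,\ \tau>0\}.$$

When $\mathcal C$ is the ray spanned by $X$, this generates the same set as the basic set $(X,B)$. Linear inequalities can be included in $M$ as diagonal blocks of order one.

**Theorem 9** *For a coherent set $\mathcal D$ on a finite space, the following are equivalent:*

1. *$\mathcal D$ satisfies D7.*
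2. *For every $\epsilon>0$, finitely many semidefinite sets with rational coefficients generate a set $\mathcal E\subseteq\mathcal D$ with $d(\mathcal D,\mathcal E)\le\epsilon$.*
3. *For every $\epsilon>0$, there is a semialgebraic coherent set $\mathcal E$ with $d(\mathcal D,\mathcal E)\le\epsilon$.*

*In particular, the second statement holds for every semialgebraic coherent set.*

**Proof:** The set generated by finitely many semidefinite sets is a finite union of finite sums of semialgebraic cones, so it is semialgebraic. Thus the second statement implies the third. The third implies the first by Theorem 3, since D7 passes to limits.

Assume D7. Choose a rational $\delta\in(0,1)$ with $12\delta\le\epsilon$, and apply Lemma 4 to every pair $(B,\sigma)$. Consider one resulting region $\Pi$, with inequalities $L^{u_j}\le\gamma_j$, $j=1,\dots,s$. Put $\eta=\delta/(s+1)$ and choose a positive integer $p$ with $\eta\kappa^p\ge1$. For $P\in\mathcal P_B$, define

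$$g_P(L)=P((\sigma+\delta)L)+\eta\,P(L)\sum_{j=1}^s\big(L^{u_j}/\gamma_j\big)^p.$$

This function is nonnegative on all of $(0,\infty)^B$. On $\Pi^\kappa$, this follows from Lemma 4. Outside $\Pi^\kappa$, the second term is at least $P(L)$ and the first is at least $-P(L)$.

With $L=\exp(x)$, the function $g_P$ is an exponential sum with exponents in

$$A=\{e_\omega:\omega\in B\}\cup\{e_\omega+pu_j:\omega\in B,\ 1\le j\le s\}.$$

This set does not depend on $P$. Take $\Gamma$ from Theorem 8 for $A$ and $\delta$. Call $y$ *feasible* if

$$M_\Gamma(y)\succeq0,\qquad y(e_\omega+pu_j)\le\gamma_j^p\,y(e_\omega)\quad\text{for all }\omega,j.$$

Write $\bar y(\omega)=y(e_\omega)$ for $\omega\in B$, and define

$$\mathcal C=\{(\sigma+5\delta)\bar y:y\text{ feasible}\}.$$

Then $(\mathcal C,B)$ is a semidefinite set with rational coefficients.

Let $y$ be feasible and let $c_a$ be the coefficients of $g_P$. Since $y\ge0$ on $A$ and $\eta s\le\delta$,

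$$\sum_ac_ay(a)\le P((\sigma+2\delta)\bar y),\qquad\sum_a|c_a|y(a)\le(1+2\delta)P(\bar y)\le3P(\bar y).$$

So (4) gives $P((\sigma+5\delta)\bar y)\ge0$, for every $P\in\mathcal P_B$. By (1), $(\mathcal C,B)\subseteq\mathcal D$.

On the other hand, if $L\in\Pi$, then $y(b)=L^b$ is feasible, because its matrix has entries $L^{b/2}L^{b'/2}$. Hence $(\sigma+5\delta)L\in\mathcal C$.

Let $(\mathcal C_i,B_i)$ be the finitely many sets obtained from all the regions, and let $\mathcal E\subseteq\mathcal D$ be the set they generate. By the first property in Lemma 4, every $Y\in\mathcal D$ satisfies

$$Y+5\delta|Y|\in\mathcal C_i\quad\text{for some }i\text{ with }B_i=\operatorname{supp}Y.\tag{9}$$

Since $|Y|$ is positive on $B_i$, we have $Y+6\delta|Y|\in\mathcal E$. Lemma 1 gives $d(\mathcal D,\mathcal E)\le12\delta\le\epsilon$. $\square$

This is the main result of the paper. The approximation accepts only gambles that the original model accepts, and its accuracy does not deteriorate as evidence accumulates.

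**Remark 6.1** *Each inference needs only one semidefinite program. If $L$ has support $B$ and $|X|\le1$, the value*

$$\sup\Big\{\alpha:L(X-\alpha)\ge\sum_{i:\,B_i=B}Y_i,\ \ Y_i\in\mathcal C_i\Big\}$$

*lies between $\underline P_{\mathcal D}(X|L)-\epsilon$ and $\underline P_{\mathcal D}(X|L)$. The upper bound holds because $P(Y_i)\ge0$ for $P\in\mathcal P_B$. For the lower bound, note that $-1$ is feasible. If $-1\le\alpha<\underline P_{\mathcal D}(X|L)$ and $\alpha$ is not a value of $X$, then (9) applied to $L(X-\alpha)$ shows that $\alpha-10\delta$ is feasible. The numbers of variables and constraints are bounded independently of $X$ and $L$.*

By duality, we obtain the approximate form of the Helton–Nie conjecture.

**Corollary 10** *Let $K\subseteq(0,\infty)^n$ be a nonempty convex semialgebraic cone and $0<\epsilon<1$. There is a spectrahedral shadow $K'$, with $K\subseteq K'\subseteq(0,\infty)^n$, such that for every $q\in K'$ some $p\in K$ satisfies $|p_j-q_j|\le\epsilon q_j$ for all $j$.*

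**Proof:** The set $\mathcal D=\{X:\langle p,X\rangle>0\ \forall p\in K\}$ is coherent and semialgebraic on $\Omega=\{1,\dots,n\}$. Apply the preceding construction, in which $5\delta<\epsilon$. Let $K'$ be the intersection of $(0,\infty)^n$ with the dual cones of those $\mathcal C_i$ for which $B_i=\Omega$. It contains $K$. It is a spectrahedral shadow, because this class contains the open orthant and is closed under duals and finite intersections [13].

Suppose that $q\in K'$ and the box $\prod_j[(1-\epsilon)q_j,(1+\epsilon)q_j]$ misses $K$. Separation gives $Y\ne0$ whose inner product is nonnegative on $K$ and nonpositive on the box. Thus $\langle q,Y+\epsilon|Y|\rangle\le0$.

For small $\tau>0$, the gamble $Y+\tau$ belongs to $\mathcal D$ and has full support. Applying (9) and letting $\tau\to0$ gives $\langle q,Y+5\delta|Y|\rangle\ge0$. This is a contradiction, since $\langle q,|Y|\rangle>0$. $\square$

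One may ask whether second-order cone programming, which corresponds to blocks of order two, would be enough in Theorem 9. Lower bounds on block sizes for exact representations are due to Fawzi [8] and Averkov [2]. The next theorem shows that the obstruction persists for uniform approximation from inside.

**Theorem 11** *For every integer $r\ge1$ there is $\epsilon_r>0$ with the following property. If $\mathcal E\subseteq\mathcal D_{2r}$ is generated by finitely many semidefinite sets whose matrices are block diagonal with blocks of order at most $r$, then $d(\mathcal D_{2r},\mathcal E)\ge\epsilon_r$.*

**Proof:** Identify gambles with polynomials as in Example 1, so that $|f|$ is obtained by taking absolute values of the coefficients. Suppose that $d(\mathcal D_{2r},\mathcal E)<\epsilon$.

Let $\mathcal C$ be the sum of the cones defining $\mathcal E$ and the cone of nonnegative gambles. It lies between $\mathcal E$ and its closure, so its members are nonnegative on $(0,\infty)$. It has the form $\{Ty:M_i(y)\succeq0\ \forall i\}$, with blocks of order at most $r$.

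We first use the factorization argument of [10, 15]. Restrict $y$ to the span of the feasible cone, and restrict each block to its range at a relative interior point. We may then assume that all blocks are positive definite at some $y$. By semidefinite duality, for each $t>0$ there are square matrices $W_i(t)$ with

$$(Ty)(t)=\sum_i\operatorname{tr}\big(W_i(t)^{\top}M_i(y)W_i(t)\big)\quad\text{for all }y.$$

They can be chosen to depend semialgebraically on $t$ [3]. For feasible $y$, the right side is the sum of the squares of the entries of the matrices $M_i(y)^{1/2}W_i(t)$. So there are fixed spaces $V_1,\dots,V_J$ of semialgebraic functions, each of dimension at most $r$, such that every member of $\mathcal C$ equals $\sum_jg_j^2$ with $g_j\in V_j$.

A semialgebraic function is eventually zero or asymptotic to a nonzero multiple of a power of $t$. By elimination, on some half-line $(t_0,\infty)$ each $V_j$ has a basis $(v_l)$ with $v_l(t)\sim t^{\alpha_l}$ and distinct exponents $\alpha_l$.

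Let $f(t)=\prod_{i=0}^{r-1}(t-2^i)^2$ and $F=f+\epsilon|f|$. By Lemma 1, the polynomial $F(t/s)$ belongs to $\mathcal E$ for every $s>0$. Hence $F(t)=\sum_jg_{j,s}(st)^2$ with $g_{j,s}\in V_j$. For fixed $t$ and large $s$, we can write

$$g_{j,s}(st)=\sum_l\beta_{l,s}\frac{v_l(st)}{v_l(s)},\qquad\text{where }\frac{v_l(st)}{v_l(s)}\to t^{\alpha_l}.$$

The left side is bounded in absolute value by $\sqrt{F(t)}$. Evaluating at $t=1,2,4,\dots$ gives a matrix tending to an invertible Vandermonde matrix, so the coefficients $\beta_{l,s}$ stay bounded as $s\to\infty$. Along a subsequence we obtain $F=\sum_jG_j^2$, where each $G_j$ is a linear combination of at most $r$ powers of $t$. Since $G_j^2\le F$, the exponents that occur are at most $r$.

The sequence $G_j(2^i)$, $i\ge0$, therefore satisfies a monic linear recurrence of order $r$ with characteristic roots in $[0,2^r]$. With $C=(1+2^r)^{2r}$, this gives $G_j(2^r)^2\le C\sum_{i=0}^{r-1}G_j(2^i)^2$. Summing over $j$,

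$$0<f(2^r)\le F(2^r)\le C\sum_{i=0}^{r-1}F(2^i)=C\epsilon\sum_{i=0}^{r-1}|f|(2^i).$$

This is a positive lower bound for $\epsilon$ that depends only on $r$. $\square$

## 7 Conclusions

We have determined which coherent sets on a finite space can be approximated, uniformly over all observations, in two finite languages. Basic sets and open sets cover exactly the models satisfying D6, which leaves out two tosses of a coin with unknown bias. Semidefinite sets cover exactly the models satisfying D7, which include all semialgebraic coherent sets. Allowing arbitrary polynomial inequalities in the representation would not enlarge this class.

The results concern approximation, and they do not recover the status of gambles on the boundary of a set. They also give no upper bound on the size of a representation, because Lemma 4 and Theorem 8 rely on compactness. For a semialgebraic set with rational coefficients and a rational $\epsilon$, a representation can in principle be found by enumeration, since the conditions $\mathcal E\subseteq\mathcal D$ and $d(\mathcal D,\mathcal E)\le\epsilon$ are decidable by quantifier elimination. The main remaining problem is to obtain explicit bounds in Theorem 8 and small representations for particular statistical models.

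## References

[1] X. Allamigeon, S. Gaubert, M. Skomra, The tropical analogue of the Helton–Nie conjecture is true, *Journal of Symbolic Computation* 91, 2019, 129–148.

[2] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, *SIAM Journal on Applied Algebra and Geometry* 3, 2019, 128–151.

[3] J. Bochnak, M. Coste, M.-F. Roy, *Real Algebraic Geometry*, Springer (Berlin, 1998).

[4] M. Bodirsky, M. Kummer, A. Thom, Spectrahedral shadows and completely positive maps on real closed fields, arXiv:2206.06312, 2022.

[5] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer (Dordrecht, 2002).

[6] I. Couso, S. Moral, Sets of desirable gambles and credal sets, *Proceedings of ISIPTA '09* (Durham, 2009).

[7] A. Devinatz, The representation of functions as Laplace–Stieltjes integrals, *Duke Mathematical Journal* 22, 1955, 185–191.

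[8] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, *Mathematical Programming* 175, 2019, 109–118.

[9] I.M. Gelfand, M.M. Kapranov, A.V. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser (Boston, 1994).

[10] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, *Mathematics of Operations Research* 38, 2013, 248–264.

[11] J.W. Helton, J. Nie, Sufficient and necessary conditions for semidefinite representability of convex hulls and sets, *SIAM Journal on Optimization* 20, 2009, 759–791.

[12] J.B. Lasserre, Global optimization with polynomials and the problem of moments, *SIAM Journal on Optimization* 11, 2001, 796–817.

[13] T. Netzer, D. Plaumann, *Geometry of Linear Matrix Inequalities*, Birkhäuser (Cham, 2023).

[14] E. Quaeghebeur, The CONEstrip algorithm. In: *Synergies of Soft Computing and Statistics for Intelligent Data Analysis*, Springer (Berlin, 2013) 45–54.

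[15] C. Scheiderer, Spectrahedral shadows, *SIAM Journal on Applied Algebra and Geometry* 2, 2018, 26–44.

[16] D.S. Shucker, Extensions and generalizations of a theorem of Widder and of the theory of symmetric local semigroups, *Journal of Functional Analysis* 58, 1984, 291–309.

[17] D. Škulj, Errors bounds for finite approximations of coherent lower previsions on finite probability spaces, arXiv:1609.05661, 2016.

[18] P. Walley, *Statistical Reasoning with Imprecise Probabilities*, Chapman and Hall (London, 1991).

[19] P. Walley, Towards a unified theory of imprecise probability, *International Journal of Approximate Reasoning* 24, 2000, 125–148.

[20] L. Wasserman, Invariance properties of density ratio priors, *The Annals of Statistics* 20, 1992, 2177–2182.
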